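# LOCALIZATION BY CONVEX POLYNOMIALS OF GIVEN DEGREE

Claude

*Autonomous unpublished manuscript*

THE ellipsoids of the ellipsoid method are replaced by sublevel sets of convex polynomials of degree at most $d\geqslant2$. The least worst-case number of cuts that reduces the unit ball of $R^n$, $n\geqslant 2$, to such a set of thickness at most $\varepsilon\leqslant n^{-2}$ is shown to have exact order $(n+n^2/d^2)\ln(1/\varepsilon)$. Calculations between cuts are not counted.

## Introduction

We consider methods which localize the solutions of a system of linear inequalities in $n\geqslant2$ variables by successive cuts. In Khachiyan's algorithm [1], the part of an ellipsoid that survives a cut is enclosed in a new ellipsoid, and compatibility can be decided once some ellipsoid is sufficiently thin. An ellipsoid is given by one convex inequality of degree two. We ask how many iterations can be saved by allowing a higher degree.

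Let $d\geqslant2$ and $q\geqslant1$ be integers. A *figure of type $(d,q)$* is a bounded set

$$K=\{x\in R^n\mid P_1(x)\leqslant0,\ \ldots,\ P_q(x)\leqslant0\},\tag{0.1}$$

where the $P_l$ are polynomials of degree at most $d$, convex on $R^n$. As in [1], the *thickness* $r(K)$ is the largest radius of a Euclidean ball contained in $K$. It is zero if $K$ has no interior.

A *method of type $(d,q)$* starts from the unit ball $K_0=S$. At iteration $k$ it names any point $x_k\in R^n$ and receives a closed half-space $H_k$ whose interior does not contain $x_k$. It then chooses any figure $K_{k+1}$ of type $(d,q)$ such that

$$K_k\cap H_k\subseteq K_{k+1}.\tag{0.2}$$

Both choices may depend on the whole history. Let $N=N(n,d,q,\varepsilon)$ be the least number for which some method guarantees $r(K_k)\leqslant\varepsilon$ for some $k\leqslant N$, whatever half-spaces it receives. We prove that, for $0<\varepsilon\leqslant n^{-2}$,

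$$c\left(n+\frac{n^2}{qd^2}\right)\ln\frac1\varepsilon\ \leqslant\ N\ \leqslant\ C\left(n+\frac{n^2}{d^2}\right)\ln\frac1\varepsilon.\tag{0.3}$$

Here and below, $c$, $C$ and $C_1$ denote positive absolute constants.

For a single inequality the two sides have the same order, uniformly in $n$ and $d$. Degree $d$ therefore saves a factor of order $d^2$, until $d$ reaches $\sqrt n$. Degree of order $\sqrt n$ is necessary and sufficient for one convex polynomial to attain the rate of the centre-of-gravity method. If $d$ and $q$ are fixed, no choice of figures or trial points improves on ellipsoids by more than a constant factor.

Section 1 contains two local estimates for convex polynomials. In Sections 2–4 we construct a method which gives the upper bound. It uses exact integrals of log-concave densities, and we give no estimate of its arithmetic cost. In Sections 5 and 6 we prove the lower bound, by keeping a thick simplex inside every figure that the method produces.

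**Note 1.** The upper bound for $d=2$ is due to Yudin and Nemirovskii [2] and Shor [3]; for later variants see [4]. The order $n\ln(1/\varepsilon)$ is attained by the centre-of-gravity method [5, 6] and by methods which retain a list of cuts [7–9]. Simplices were used in place of ellipsoids in [10], with a slower guaranteed rate. Polynomial sublevel sets have been studied as approximations to one given body [11, 12]. The convex ones are named as a natural generalization of ellipsoids in [13], which then develops a different generalization. We know of no earlier determination of the rate attainable with such sets when $d>2$.

We borrow several devices. The integral of $e^{-P}$ is used to measure a sublevel set of a form $P$ in [12]. Choosing the answers against the method goes back to [2]. Markov's inequality and Chebyshev polynomials also produce a threshold $\sqrt n$ for the approximate degree of the Boolean function OR [14].

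## 1. Local estimates for convex polynomials

Let $T_j$ be the Chebyshev polynomial of degree $j$. We use two classical facts about a real polynomial $f$ of degree at most $j$ (see [15], Section 5.1). Markov's inequality states that $\max_{[0,1]}|f'|\leqslant2j^2\max_{[0,1]}|f|$. Chebyshev's inequality states that, if $|f|\leqslant1$ on $[-1,1]$, then $|f(w)|\leqslant|T_j(w)|\leqslant(2|w|)^j$ for $|w|\geqslant1$.

For a convex polynomial $P$ of degree at most $d$, put

$$D(z,x)=P(z)-P(x)-\nabla P(x)^T(z-x)=\sum_{j=2}^dQ_j(x;z-x),$$

where $Q_j(x;\cdot)$ is homogeneous of degree $j$.

**Lemma 1**

For all $x,z\in R^n$ and $2\leqslant j\leqslant d$ we have $|Q_j(x;z-x)|\leqslant d^{2j-2}D(z,x)$. In particular,

$$(z-x)^T\nabla^2P(x)(z-x)\leqslant2d^2D(z,x).\tag{1.1}$$

*Proof.* Write $D=D(z,x)$. The function $t\mapsto D(x+t(z-x),x)$ is convex and non-negative, and vanishes at zero. On $[0,1]$ it therefore lies between $0$ and $tD$. Hence the polynomial

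$$f(t)=\sum_{j=2}^dt^{j-1}Q_j(x;z-x)-D/2$$

has modulus at most $D/2$ on $[0,1]$. Applying Markov's inequality $j-1$ times gives

$$|Q_j(x;z-x)|=\frac{|f^{(j-1)}(0)|}{(j-1)!}\leqslant\frac{2^{j-2}}{(j-1)!}\,d^{2j-2}D\leqslant d^{2j-2}D.$$

The case $j=2$ is (1.1). ∎

The next lemma shows that a tangential displacement of size $t$ needs an inward correction of size only $8d^2t^2$.

**Lemma 2**

Let $v,v_0,\ldots,v_n$ belong to the figure (0.1). Suppose that the numbers $h_0,\ldots,h_n$ satisfy

$$\sum_mh_m=0,\qquad t=\sum_m|h_m|\leqslant\frac1{8d^2},\qquad\nabla P_l(v)^T\sum_mh_mv_m=0,\quad l=1,\ldots,q.$$

Then the figure contains the point

$$v'=v+\sum_mh_mv_m+8d^2t\sum_m|h_m|(v_m-v).$$

*Proof.* We may assume that $t>0$. Put

$$u=\frac1t\sum_mh_mv_m,\qquad y=\frac1t\sum_m|h_m|v_m,\qquad\eta=8d^2t^2\leqslant t,$$

so that $v'=v+tu+\eta(y-v)$. Fix $P=P_l$ and put $b=-P(v)-\nabla P(v)^T(y-v)$.

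For $|w|\leqslant1$, the point $y+wu$ is a convex combination of the $v_m$, so $P(y+wu)\leqslant0$. Since $\nabla P(v)^Tu=0$, it follows that $0\leqslant D(y+wu,v)\leqslant b$. By Lemma 1,

$$|Q_j(v;y-v+wu)|\leqslant d^{2j-2}b,\qquad|w|\leqslant1.$$

Apply Chebyshev's inequality at $w=t/\eta\geqslant1$ and multiply by $\eta^j$. This gives $|Q_j(v;v'-v)|\leqslant(2t)^jd^{2j-2}b$. As $2td^2\leqslant1/4$, the sum of these bounds over $j\geqslant2$ is at most $8d^2t^2b=\eta b$. Thus

$$P(v')\leqslant P(v)+\eta\nabla P(v)^T(y-v)+\eta b=(1-\eta)P(v)\leqslant0.\qquad∎$$

## 2. Auxiliary constructions

For a strongly convex polynomial $P$, put $Z(P)=\int_{R^n}e^{-P}dx$. Since the integrand is at least $1$ where $P\leqslant0$,

$$\operatorname{mes}\{x\mid P(x)\leqslant0\}\leqslant Z(P),\tag{2.1}$$

where $\operatorname{mes}$ denotes volume. Let $X$ be a random vector with density $e^{-P}/Z(P)$. We call $\bar x=\mathbb EX$ the *centre* of $P$, and we call $P$ *balanced* if $\mathbb EP(X)=0$. For balanced $P$, Jensen's inequality and strict convexity give $P(\bar x)<0$.

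Any strongly convex polynomial $P$ which takes a negative value can be balanced by scaling. Indeed, $Z(tP)$ is smooth for $t>0$ and tends to infinity both as $t\to0$ and as $t\to\infty$. At a minimum point its derivative vanishes. For this $t$, the polynomial $tP$ is balanced and $Z(tP)\leqslant Z(P)$.

**Lemma 3**

Let $P$ be a balanced strongly convex polynomial of degree at most $d$. If $P(z)\leqslant0$, then for every $A\in R^n$,

$$|A^T(z-\bar x)|\leqslant3d\sqrt n\,\big(\operatorname{Var}A^TX\big)^{1/2}.\tag{2.2}$$

*Proof.* For any polynomial $f$ and vector $u$, integration by parts gives $\mathbb E\,\partial_uf(X)=\mathbb E[f(X)\,\partial_uP(X)]$. In particular,

$$\mathbb E\nabla P(X)=0,\qquad\mathbb E\,X^T\nabla P(X)=n,$$

$$\mathbb E[A^T(X-\bar x)\,\partial_uP(X)]=A^Tu,\qquad\mathbb E(\partial_uP(X))^2=\mathbb E\,u^T\nabla^2P(X)u.$$

The last two identities and the Cauchy–Schwarz inequality give the Cramér–Rao inequality

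$$(A^Tu)^2\leqslant\operatorname{Var}(A^TX)\ \mathbb E\,u^T\nabla^2P(X)u.\tag{2.3}$$

The first two, together with $\mathbb EP(X)=0$, give $\mathbb ED(z,X)=P(z)+n\leqslant n$. Similarly, $\mathbb ED(\bar x,X)\leqslant n$.

Take $u=z-\bar x=(z-X)-(\bar x-X)$. The Hessian is positive semi-definite, so (1.1) implies

$$u^T\nabla^2P(X)u\leqslant4d^2\big(D(z,X)+D(\bar x,X)\big).$$

The expectation of the right side is at most $8d^2n$. Substitution in (2.3) proves (2.2). ∎

We next construct the polynomial by which a cut will be absorbed. Write $w_-=\max\{-w,0\}$.

**Lemma 4**

For every $d\geqslant2$ there are a polynomial $\chi$ of degree at most $d$, convex on $R$, and a number $\beta\in[0,4/3]$, such that $\chi(0)=0$ and

$$\chi(w)\leqslant0,\qquad0\leqslant w\leqslant d^2/25,\tag{2.4}$$

$$\chi(w)\geqslant\max\{-1,\ -\beta w+w_-^2/2\},\qquad w\in R.\tag{2.5}$$

*Proof.* Let $p=\lfloor(d+2)/4\rfloor$. Then $4p-2\leqslant d$ and $p\geqslant d/5$. Consider the polynomial of degree $p-1$

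$$f(w)=\frac{1-T_p(1-2w/p^2)}{2w}.$$

For $w=p^2\sin^2\varphi$ it equals the normalized Fejér kernel $\sin^2p\varphi/(p^2\sin^2\varphi)$. Hence $0\leqslant f(w)\leqslant\min\{1,1/w\}$ on $(0,p^2]$. Since $T_p(1+t)\geqslant1+p^2t$ for $t\geqslant0$, we also have $f(w)\geqslant1$ for $w\leqslant0$. Put

$$\psi(w)=\int_w^{p^2}(t-w)f(t)^4\,dt,\qquad\chi=\psi-\psi(0),\qquad\beta=-\psi'(0).$$

The polynomial $\psi$ has degree $4p-2$, and $\psi''=f^4\geqslant0$. Moreover, $\psi(p^2)=\psi'(p^2)=0$. Thus $\psi$ is non-negative on $R$ and non-increasing on $[0,p^2]$, which gives (2.4). Further,

$$\psi(0)\leqslant\int_0^1t\,dt+\int_1^\infty t^{-3}dt=1,\qquad0\leqslant\beta\leqslant1+\int_1^\infty t^{-4}dt=\frac43.$$

It follows that $\chi\geqslant-1$. The other bound in (2.5) holds because $\chi''\geqslant0$ everywhere and $\chi''\geqslant1$ on the negative half-line. ∎

We need two standard facts ([16], Theorem 5.1 and Lemma 5.5). A non-constant affine function of a random vector with log-concave density has a log-concave density. A log-concave probability density on the line with mean $0$ and variance $1$ is bounded by $1$.

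**Lemma 5**

Let the real random variable $s$ have a log-concave density, mean $0$ and variance $1$. If $\alpha=2^{-12}$ and $0<\delta\leqslant1/4$, then

$$\mathbb E\,e^{-\alpha\chi(\delta s)}\leqslant1-2^{-22}\delta^2.$$

*Proof.* The bound on the density gives $\Pr(|s|>t)\geqslant1-2t$. Hence $\mathbb E|s|\geqslant1/4$ and $\mathbb Es_-\geqslant1/8$. Put $m=\min\{s_-,4\}$. Since $m\geqslant s_--s^2/16$, we have $\mathbb Em\geqslant1/16$, and so $\mathbb Em^2\geqslant2^{-8}$.

Put $y=-\beta\delta s+\delta^2m^2/2$. Then $|y|\leqslant(4/3+2\delta)\delta|s|\leqslant2\delta|s|$, and

$$\mathbb Ey\geqslant2^{-9}\delta^2,\qquad\mathbb Ey^2\leqslant4\delta^2.$$

By (2.5), $\chi(\delta s)\geqslant\tilde y=\max\{-1,y\}$. We have $\tilde y\geqslant y$ and $|\tilde y|\leqslant|y|$. Since $e^{-t}\leqslant1-t+t^2$ for $t\geqslant-1$,

$$\mathbb E\,e^{-\alpha\chi(\delta s)}\leqslant1-\alpha\mathbb Ey+\alpha^2\mathbb Ey^2\leqslant1-2^{-21}\delta^2+2^{-22}\delta^2.\qquad∎$$

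## 3. Description of the method

The method uses polynomials of degree at most $d_*=\min\{d,\lfloor2\sqrt n\rfloor\}$. Note that $d_*\geqslant2$ and $d_*^2\geqslant\min\{d^2,n\}$. Let $\chi$ be the polynomial of Lemma 4 for degree $d_*$, and put

$$\alpha=2^{-12},\qquad\delta=\frac{d_*}{75\sqrt n}<\frac14.$$

In this section and the next, the subscript of a polynomial is the number of the iteration. At iteration $k$ we have a balanced strongly convex polynomial $P_k$ of degree at most $d_*$, and $K_k=\{x\mid P_k(x)\leqslant0\}$. The corresponding random vector is $X_k$. Initially,

$$P_0(x)=\frac n2\big(\|x\|^2-1\big).$$

This polynomial is balanced, since $X_0$ is Gaussian with mean zero and covariance $I/n$.

The trial point is the centre $x_k=\mathbb EX_k$. The half-space received has the form $H_k=\{x\mid A_k^Tx\leqslant b_k\}$, where $A_k\neq0$ and $A_k^Tx_k\geqslant b_k$. We form

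$$s_k(x)=\frac{A_k^T(x_k-x)}{(\operatorname{Var}A_k^TX_k)^{1/2}},\qquad\tilde P_k(x)=P_k(x)+\alpha\chi\big(\delta s_k(x)\big).\tag{3.1}$$

The polynomial $\tilde P_k$ is strongly convex and has degree at most $d_*$. Also, $\tilde P_k(x_k)=P_k(x_k)<0$. We may therefore balance it as in Section 2, and we take the result as $P_{k+1}$.

For $d=2$ we have $\chi(w)=w(w-2)/2$. In that case (3.1) adds to the inequality of an ellipsoid a multiple of the inequality of a slab, as in the usual ellipsoid method.

## 4. Proof of convergence

We first check (0.2). Let $x\in K_k\cap H_k$. Then $s_k(x)\geqslant0$, while Lemma 3 gives $s_k(x)\leqslant3d_*\sqrt n$. Hence $0\leqslant\delta s_k(x)\leqslant d_*^2/25$. By (2.4), $\tilde P_k(x)\leqslant P_k(x)\leqslant0$, so $x\in K_{k+1}$.

The variable $s_k(X_k)$ satisfies the conditions of Lemma 5. With $\kappa=2^{-22}\delta^2$, we obtain

$$Z(P_{k+1})\leqslant Z(\tilde P_k)=Z(P_k)\,\mathbb E\,e^{-\alpha\chi(\delta s_k(X_k))}\leqslant e^{-\kappa}Z(P_k).$$

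Since $\Gamma(n/2+1)\leqslant(n/2)^{n/2}$ for $n\geqslant2$, we have $Z(P_0)=(2\pi e/n)^{n/2}\leqslant e^{n/2}\operatorname{mes}S$. It now follows from (2.1) that

$$r(K_k)\leqslant\left(\frac{\operatorname{mes}K_k}{\operatorname{mes}S}\right)^{1/n}\leqslant\exp\left(\frac12-\frac{\kappa k}n\right).\tag{4.1}$$

As $\kappa\geqslant c\min\{d^2/n,1\}$, this proves the upper bound in (0.3) for $q=1$, and hence for every $q$.

**Note 2.** The convergence proof in Section 4 of [1] needs only two properties of a localizing set: it contains the uncut part of the ball of radius $2^L$, and its thickness is at most $2^{-2L}$. Here $L$ is the input length of the system. Our method, scaled by $2^L$ and run with the cuts of [1], therefore decides compatibility after $O((n+n^2/d^2)L)$ evaluations of the discrepancy.

## 5. Displacement of an inscribed simplex

Put $\nu=n+1$. Let $\Delta$ be a non-degenerate simplex with vertices $v_0,\ldots,v_n$. Let $\lambda_0,\ldots,\lambda_n$ be its barycentric coordinates, regarded as affine functions on $R^n$, and put

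$$g_j=\nabla\lambda_j,\qquad W(\Delta)=\sum_j\|g_j\|^2.$$

Note that $\sum_jg_j=0$. A ball with centre $x$ and radius $r$ lies in $\Delta$ exactly when $\lambda_j(x)\geqslant r\|g_j\|$ for all $j$. Consequently,

$$r(\Delta)=\Big(\sum_j\|g_j\|\Big)^{-1}\geqslant(\nu W(\Delta))^{-1/2},\tag{5.1}$$

with equality for a regular simplex.

Let $G$ be the $\nu\times n$ matrix with rows $g_j^T$. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and scalar product, and $\|\cdot\|_{\rm op}$ denotes the operator norm. Thus $W(\Delta)=\|G\|^2$.

**Lemma 6**

Let $U$ be a $\nu\times\nu$ matrix with zero column sums and $\|U\|_{\rm op}\leqslant1/2$. Then the points $v_j'=v_j+\sum_mU_{mj}v_m$ are the vertices of a non-degenerate simplex $\Delta'$, and

$$W(\Delta')\leqslant W(\Delta)-2\langle G,UG\rangle+4\|U^TG\|\,\|UG\|+4\|UG\|^2.$$

*Proof.* The matrix $I+U$ is invertible and has unit column sums. Hence $\Delta'$ is non-degenerate and has barycentric coordinates $(I+U)^{-1}\lambda$. Its matrix of gradients is $G-Y$, where $Y=(I+U)^{-1}UG$. We have $Y=UG-UY$ and $\|Y\|\leqslant2\|UG\|$. The claim follows from

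$$\|G-Y\|^2=\|G\|^2-2\langle G,UG\rangle+2\langle U^TG,Y\rangle+\|Y\|^2.\qquad∎$$

To avoid a given line, we shall move one facet of the simplex inwards by a fraction $\tau$ of the height, with $\tau$ of order $1/n$. Contracting towards the opposite vertex would increase $W$ by a relative amount of order $\tau$. Moving the vertices tangentially reduces this to order $qd^2\tau^2$.

**Lemma 7**

Let $K$ be a figure of type $(d,q)$, let $\Delta\subseteq K$ be a non-degenerate simplex, and let $\ell$ be a straight line. There is a non-degenerate simplex $\Delta'\subseteq K$ which does not meet $\ell$ and satisfies

$$W(\Delta')\leqslant(1+\gamma)W(\Delta),\qquad\gamma=C_1\min\left\{\frac1n,\ \frac{qd^2}{n^2}\right\}.\tag{5.2}$$

*Proof.* Write $W=W(\Delta)$. If $\ell$ misses $\Delta$, take $\Delta'=\Delta$. Otherwise fix $y\in\ell\cap\Delta$.

*Bounded dimension.* Suppose that $n<10^7$. Since $n\geqslant2$, there is a non-constant affine function which vanishes on $\ell$ and is non-negative at the centroid of $\Delta$. Its largest value at a vertex is some $M>0$, and its values at the other vertices are at least $-nM$. Contract $\Delta$ towards a maximizing vertex in the ratio $1/(n+2)$. The function is positive on the resulting simplex, and $W$ is multiplied by $(n+2)^2$. This gives (5.2) when $C_1$ is large enough.

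From now on $n\geqslant10^7$, and $\tau=40/\nu$.

*Choice of the facet.* Let $e_0,\ldots,e_n$ be the coordinate vectors of $R^\nu$, and let $\mathbf 1$ be their sum. For each $j$, let $\Pi_j$ be the orthogonal projector in $R^\nu$ onto the span of the $q+2$ vectors

$$\mathbf 1,\qquad(g_m^Tg_j)_{m=0}^n,\qquad\big(\nabla P_l(v_j)^Tv_m\big)_{m=0}^n,\quad l=1,\ldots,q.\tag{5.3}$$

Put

$$\rho_{ji}=\nu\|\Pi_je_i\|^2,\qquad\mu_j=\|g_j\|^2+W/\nu.$$

Since the span contains $\mathbf 1$, we have $\rho_{ji}\geqslant1$. The mean of $\rho_{ji}$ over $i$ is $\operatorname{tr}\Pi_j\leqslant3q$. Also, $\sum_j\mu_j=2W$.

Choose a direction vector $u$ of $\ell$, scaled so that the numbers $\omega_m=g_m^Tu$ satisfy $\sum_m|\omega_m|=1$. A non-negative function of the index $i$ exceeds four times its mean at fewer than $\nu/4$ indices. Hence there is an index $i$ for which all four inequalities

$$\lambda_i(y)\leqslant\frac4\nu,\qquad|\omega_i|\leqslant\frac4\nu,\qquad\|g_i\|^2\leqslant\frac{4W}\nu,\qquad\sum_j\rho_{ji}\mu_j\leqslant24qW\tag{5.4}$$

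hold. Fix this index and write $\rho_j=\rho_{ji}$. Since $\mu_j\geqslant W/\nu$, the last inequality implies

$$\sum_j\rho_j\leqslant24q\nu.\tag{5.5}$$

*The new vertices.* Call an index $j$ *regular* if $qd^2\leqslant n$ and $16d^2\tau\rho_j\leqslant1$. For regular $j$, put

$$h_j=\tau(e_i-\Pi_je_i),\qquad t_j=\sum_m|h_{jm}|,\qquad\sigma_j=8d^2t_j,$$

where $h_{jm}$ are the components of $h_j$. The Cauchy–Schwarz inequality gives

$$t_j\leqslant\tau(1+\sqrt{\rho_j})\leqslant2\tau\sqrt{\rho_j},\qquad\sigma_j\leqslant16d^2\tau\sqrt{\rho_j}.\tag{5.6}$$

By regularity, therefore,

$$\sigma_j\leqslant1,\qquad\sigma_j^2\leqslant16d^2\tau,\qquad\sigma_jt_j\leqslant2\tau.\tag{5.7}$$

Let $|h_j|$ be the vector with components $|h_{jm}|$. Define the columns of $U$ by

$$U_j=\begin{cases}h_j+\sigma_j\big(|h_j|-t_je_j\big),&j\text{ regular},\\ \tau(e_i-e_j),&\text{otherwise}.\end{cases}$$

They have zero sums. Put $v_j'=v_j+\sum_mU_{mj}v_m$, and let $\Delta'$ be the convex hull of these points.

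For regular $j$, the vector $h_j$ is orthogonal to the vectors (5.3), and $t_j\leqslant1/(8d^2)$. Thus $v_j'\in K$ by Lemma 2. For the other $j$, the point $v_j'$ lies on the segment from $v_j$ to $v_i$. Hence $\Delta'\subseteq K$.

*The line is avoided.* For regular $j$ we have $\rho_j/\nu\leqslant1/(640d^2)$, so that $h_{ji}=\tau(1-\rho_j/\nu)\geqslant\tau/2$. The barycentric coordinates of $v_j'$ form the vector $e_j+U_j$. For both kinds of index it follows that

$$\lambda_i(v_j')\geqslant\frac\tau2=\frac{20}\nu,\qquad\sum_m|\lambda_m(v_j')|\leqslant2.$$

The affine function

$$\varphi=\lambda_i-\omega_i\sum_m(\operatorname{sign}\omega_m)\lambda_m$$

has derivative zero along $\ell$. By (5.4), its value on $\ell$ is $\varphi(y)\leqslant8/\nu$, whereas $\varphi(v_j')\geqslant12/\nu$ for every $j$. Thus $\Delta'$ misses $\ell$.

If $qd^2>n$, no index is regular and $\Delta'$ is homothetic to $\Delta$. Then $W(\Delta')=(1-\tau)^{-2}W$, which gives (5.2). It remains to estimate the terms of Lemma 6 when $qd^2\leqslant n$.

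*The linear term.* We have

$$-\langle G,UG\rangle=\sum_ja_j,\qquad a_j=-\sum_mU_{mj}\,g_m^Tg_j.$$

We shall use the inequality $\|g_j\|\sqrt{W/\nu}\leqslant\mu_j/2$. For regular $j$, the summand $h_j$ of $U_j$ contributes nothing to $a_j$, by (5.3). Moreover,

$$\sum_m|h_{jm}|\,\|g_m\|\leqslant\tau\|g_i\|+\tau\|\Pi_je_i\|\sqrt W\leqslant3\tau\sqrt{\rho_jW/\nu}.$$

Together with (5.6), this gives

$$a_j\leqslant\sigma_j\Big(t_j\|g_j\|^2+\|g_j\|\sum_m|h_{jm}|\,\|g_m\|\Big)\leqslant4\sigma_j\tau\sqrt{\rho_j}\,\mu_j\leqslant64d^2\tau^2\rho_j\mu_j.$$

For the other $j$ we have $16d^2\tau\rho_j>1$, and so

$$a_j=\tau\big(\|g_j\|^2-g_i^Tg_j\big)\leqslant2\tau\mu_j\leqslant32d^2\tau^2\rho_j\mu_j.$$

Summing and using (5.4), we obtain

$$-\langle G,UG\rangle\leqslant1536\,qd^2\tau^2W.\tag{5.8}$$

*The quadratic terms.* Put $\sigma_j=0$ when $j$ is not regular, and let $\sigma$ be the vector with components $\sigma_j$. Then

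$$U=\tau e_i\mathbf 1^T+F,\qquad F=\tau e_i\sigma^T-B+\Xi.$$

Here $B$ is diagonal, with entry $\sigma_jt_j$ for regular $j$ and entry $\tau$ otherwise. For regular $j$, the $j$-th column of $\Xi$ is

$$-\tau\Pi_je_i+\sigma_j\big(|h_j|-\tau e_i\big),$$

which has norm at most $2\tau\|\Pi_je_i\|=2\tau\sqrt{\rho_j/\nu}$. The other columns of $\Xi$ vanish. By (5.5) and (5.7),

$$\|\sigma\|^2\leqslant640d^2,\qquad\|B\|_{\rm op}\leqslant2\tau,\qquad\|\Xi\|^2\leqslant96q\tau^2.$$

Consequently,

$$\|F\|_{\rm op}\leqslant\tau(26d+2+10\sqrt q)\leqslant32\tau d\sqrt q.$$

Since $qd^2\leqslant n$ and $n\geqslant10^7$, we get $\|U\|_{\rm op}\leqslant33\tau\sqrt\nu=1320/\sqrt\nu<1/2$. Thus Lemma 6 applies.

Because $\mathbf 1^TG=0$, we have $UG=FG$. Also, $U^TG=\tau\mathbf 1g_i^T+F^TG$, and the first summand has norm at most $2\tau\sqrt W$ by (5.4). Therefore

$$\|UG\|\leqslant32\tau d\sqrt{qW},\qquad\|U^TG\|\leqslant33\tau d\sqrt{qW}.$$

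These bounds, (5.8) and Lemma 6 give $W(\Delta')\leqslant(1+12000\,qd^2\tau^2)W$, which proves (5.2). ∎

## 6. The least number of iterations

Take any method of type $(d,q)$. We choose the half-spaces so as to maintain a non-degenerate simplex $\Delta_k\subseteq K_k$, and so that the open set

$$\Omega_k=\operatorname{int}S\cap\operatorname{int}H_0\cap\ldots\cap\operatorname{int}H_{k-1}$$

is non-empty. As $\Delta_0$ we take a regular simplex inscribed in $S$. Its thickness is $1/n$, so $\nu W(\Delta_0)=n^2$.

When the method names $x_k$, choose $z\in\Omega_k$ with $z\neq x_k$. Apply Lemma 7 to $K_k$, $\Delta_k$ and the line $\ell$ through $x_k$ and $z$, and call the resulting simplex $\Delta_{k+1}$.

This simplex can be strictly separated from $\ell$, and a separating affine function is necessarily constant on $\ell$. Hence some affine function vanishes on $\ell$ and is positive on $\Delta_{k+1}$. Add to it a small positive multiple of an affine function which is positive at $z$ and negative at $x_k$. We obtain an affine function $\varphi$ with

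$$\varphi(x_k)<0,\qquad\varphi(z)>0,\qquad\varphi>0\ \text{ on }\Delta_{k+1}.$$

These conditions are open, so after approximation and scaling we may assume that $\varphi$ has integer coefficients. We answer with $H_k=\{x\mid\varphi(x)\geqslant0\}$. Then $z\in\Omega_{k+1}$, and (0.2) gives $\Delta_{k+1}\subseteq K_k\cap H_k\subseteq K_{k+1}$.

By (5.1) and (5.2), for every $k$,

$$r(K_k)\geqslant r(\Delta_k)\geqslant\frac1n\,e^{-\gamma k/2}.\tag{6.1}$$

If $r(K_k)\leqslant\varepsilon\leqslant n^{-2}$, it follows that

$$k\geqslant\frac2\gamma\ln\frac1{n\varepsilon}\geqslant\frac1{C_1}\max\left\{n,\ \frac{n^2}{qd^2}\right\}\ln\frac1\varepsilon.$$

Together with Section 4, this proves the following result.

**Theorem**

For all integers $n\geqslant2$, $d\geqslant2$, $q\geqslant1$ and all $0<\varepsilon\leqslant n^{-2}$, the number $N(n,d,q,\varepsilon)$ satisfies (0.3). In particular, with absolute implied constants,

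$$N(n,d,1,\varepsilon)=\Theta\left(\Big(n+\frac{n^2}{d^2}\Big)\ln\frac1\varepsilon\right).$$

The lower bound holds even if every answer must be an inequality with integer coefficients which the trial point strictly violates, and the answers given so far must always have a common interior solution in $S$.

**Note 3.** The same bounds hold for the stopping rule $\operatorname{mes}K_k\leqslant\varepsilon^n\operatorname{mes}S$. Indeed, (4.1) bounds the volume, and this rule implies $r(K_k)\leqslant\varepsilon$.

**Note 4.** The lower bound remains valid if auxiliary variables are allowed. Suppose that a bounded set $K$ consists of those $x$ for which the inequalities $P_l(x,y)\leqslant0$, $l=1,\ldots,q$, have a solution $y$, where the $P_l$ are jointly convex polynomials of degree at most $d$. Given $\Delta\subseteq K$, choose such a $y$ at each vertex, and interpolate by an affine map $y(x)$. The inequalities $P_l(x,y(x))\leqslant0$ define a figure of type $(d,q)$ between $\Delta$ and $K$, to which Lemma 7 applies. For example, vector sums of $q$ ellipsoids obey the lower bound with $d=2$.

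## Conclusion

Both bounds come from the factor $d^2$ in Markov's inequality. It limits how sharply the boundary of a figure can bend, and so allows an inscribed simplex to slide away from each cut. It also limits the extent of the figure to $3d\sqrt n$ standard deviations, and a polynomial of degree $d$ can absorb a cut efficiently on an interval of that length.

The lower bound concerns methods which obey (0.2), that is, which retain every point of the current figure that survives the current cut. It does not apply to a method which intersects its figure with earlier cuts again.

Two questions remain open. When $q$ grows, the sides of (0.3) differ by a factor of up to order $q$, and we do not know whether an intersection of, say, $\sqrt n$ ellipsoids is better in order than one ellipsoid. Also, Lemma 1 uses convexity of the polynomials themselves, so the lower bound does not cover convex sets described by non-convex polynomials.
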